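# Preconditioning Kernel Ridge Regression with Too Few Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel ridge regression system $(K+\lambda I)c=y$ can be preconditioned with $ZZ^T+\lambda I$, where $Z$ holds $s$ random features. When $s$ is below the statistical dimension $s_\lambda$, enlarging the ridge inside the preconditioner can divide the condition number by an unbounded factor of order $s_\lambda/s$. We ask how many conjugate gradient iterations this can save. For Gaussian features we prove an iteration bound for the untuned preconditioner, valid for every kernel matrix and every $s$, in which the largest preconditioned eigenvalue replaces the condition number. For ill-conditioned kernel matrices without spectral gaps, solved to high accuracy, the best enlarged ridge saves less than a factor of four. We determine the worst-case factor exactly as a function of $s_\lambda/s$. Versions of the iteration bound hold for sparse and multiple level sketches, but not for plain random Fourier features.

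## 1 Introduction

Training a *kernel ridge regression* model on $n$ points means solving
$$(K+\lambda I)c=y,$$
where $K\in\mathbb R^{n\times n}$ is the kernel matrix and $\lambda>0$. Avron, Clarkson and Woodruff [1] apply preconditioned conjugate gradients (PCG) with the preconditioner $ZZ^T+\lambda I$, where the rows of $Z\in\mathbb R^{n\times s}$ are random features of the points. For suitable feature maps, the condition number is constant once $s$ is large enough relative to the *statistical dimension* $s_\lambda=\operatorname{Tr}(K(K+\lambda I)^{-1})$.

Building the preconditioner costs $\Theta(ns^2)$, so that many features may be unaffordable. When $s\ll s_\lambda$, the matrix $ZZ^T$ errs in two ways. It misses most directions, and it overshoots by a factor of about $s_\lambda/s$ in $s$ others. The overshoot can be removed by using $ZZ^T+\nu I$ with $\nu>\lambda$, and the classical convergence bound then suggests a speedup of up to order $\sqrt{s_\lambda/s}$.

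The authors of [1] tried an enlarged ridge and left its analysis open. Their gains are modest and nearly constant: on the five datasets where it helps, the iteration counts in their Tables 1 and 2 differ by factors between 2.3 and 2.7. Those runs use Fourier features and do not always hold $s$ fixed, so they are only suggestive. They raise a question that appears not to have been asked: *is there a limit to what tuning the ridge can save?*

### 1.1 Contributions

Let $\rho=\sqrt{s_\lambda/s}\ge1$, and let $\kappa$ be the largest eigenvalue of the untuned preconditioned matrix. For Gaussian features we show that
$$(2+o(1))\sqrt\kappa\,\ln(2\rho/\epsilon)$$
iterations, rounded up, give accuracy $\epsilon$ (Theorem 1). Any analysis through the condition number loses a further factor of order $\rho$ in the rate. The reason is that the $s$ eigenvalues caused by the overshoot form a cluster, and the cluster narrows just fast enough to compensate for its distance from the rest of the spectrum.

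We then compare actual iteration counts. For kernel matrices without spectral gaps, every ridge $\nu\ge\lambda$ needs about $\frac12\sqrt\kappa\ln(1/\epsilon)$ iterations or more (Theorem 10). For large $\kappa$ and small $\epsilon$, tuning therefore saves at most an explicit factor $F(\rho)<4$. This factor is sharp for every $\rho>1$ (Theorem 11).

The iteration bound extends to sparse sketches up to a logarithm (Theorem 7), and to the three-level sketch of [1] up to a constant (Theorem 9). In contrast, an untuned Fourier features preconditioner can square the iteration count (Theorem 8).

### 1.2 Related Work

Guarantees for sketched ridge preconditioners [1, 2, 12, 13, 15] control the two extreme eigenvalues and use sketches at least as large as the statistical dimension. The closest work is by Lacotte and Pilanci [12, 13], who obtain sharp constants for Gaussian sketches from Gordon's theorem. We use that theorem in the same way. They note in [13] that finer PCG bounds would require the intermediate eigenvalues, and do not pursue this.

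Nyström approximations [10] never overshoot $K$. Dereziński, Musco and Yang [6] analyze small Nyström sketches with a shift chosen from the tail of the spectrum, and [9] surveys the choice of shift. Diouane et al. [7] study where to place the cluster created by a preconditioner built from eigenvectors.

It is classical that clustering accelerates conjugate gradients [4]. Approximation on two intervals goes back to Akhiezer [3], and its use through potential theory is surveyed in [8]. Our analysis of the support of a limiting spectrum adapts an idea of Silverstein and Choi [18].

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

Throughout, $K$ is positive semidefinite, $1\le s<n$, and $\epsilon,\delta\in(0,1)$. Unmarked norms are Euclidean or spectral, and $\|v\|_C^2=v^TCv$. We write
$$A=K+\lambda I,\qquad P_\nu=ZZ^T+\nu I,\qquad \rho=\sqrt{s_\lambda/s},\qquad \bar\rho=\max(1,\rho).$$

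Let $T_\nu(\epsilon)$ be the least $t$ such that $t$ steps of PCG with preconditioner $P_\nu$, started from zero in exact arithmetic, give $\|\tilde c-c\|_A\le\epsilon\|c\|_A$ for every right-hand side. The value $\nu=\infty$ means no preconditioner.

Let $w_1^2\ge\dots\ge w_n^2$ be the eigenvalues of $A^{-1/2}P_\lambda A^{-1/2}$, with $w_i>0$. The eigenvalues of $P_\lambda^{-1}A$ are the $w_i^{-2}$, and the largest is
$$\kappa=w_n^{-2}.$$
Let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $A^{-1/2}Z$. Since $0\preceq\lambda A^{-1}\preceq I$, Weyl's inequalities give
$$w_{s+1}\le1,\qquad \sigma_i\le w_i\le\sigma_i+1\quad(i\le s).\tag{1}$$
In particular $\kappa\ge1$.

### 2.2 Gaussian Features

Let $G\in\mathbb R^{m\times s}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^s$ have independent $N(0,1/s)$ entries. We call $Z=WG$ a matrix of *Gaussian features* if $WW^T=K$. Its law depends only on $K$. For the linear kernel this is the usual Gaussian sketch. Put
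$$\eta=2\big(1+\sqrt{2\ln(8/\delta)}\big)/\sqrt s .$$
We use two standard facts.

**(G1) Concentration.** For a fixed matrix $Q$, each of the two inequalities
$$-\tfrac\eta2\|Q\|\le\|Qg\|-\|Q\|_F/\sqrt s\le\tfrac\eta2\|Q\|$$
fails with probability at most $\delta/8$. The same holds for each side of $-\eta/2\le\|g'\|-1\le\eta/2$.

**(G2) Slepian's and Gordon's comparisons** [14, §3.3], [19]. Let $v,a$ range over compact sets, let $\psi$ be continuous, and put
$$X=v^TQGa+\psi(v,a),\qquad X'=\|a\|\,v^TQg+\|Q^Tv\|\,a^Tg'+\psi(v,a).$$
For every real $b$,
$$\Pr[\max X>b]\le2\Pr[\max X'>b],\qquad \Pr[\min\max X<b]\le2\Pr[\min\max X'<b].$$
The minimum may be over either variable, with the maximum over the other.

### 2.3 Conjugate Gradients and Polynomials

Call a polynomial $p$ *residual* if $p(0)=1$. The count $T_\nu(\epsilon)$ is the least degree of a residual polynomial with $|p|\le\epsilon$ on the spectrum of $P_\nu^{-1}A$ [11]. Rescaling the spectrum does not change it.

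For a finite union $E$ of compact intervals, let $\|p\|_E=\max_E|p|$, and let $g_E$ be the Green's function of the complement of $E$ with pole at infinity. Below, $p$ has degree at most $t$. For (P1)–(P3) see [16, 21].

**(P1)** $|p(z)|\le e^{tg_E(z)}\|p\|_E$ for all $z\in\mathbb C$ (Bernstein–Walsh).

**(P2)** If $E=[a,b]\subset(0,\infty)$, then
$$2\sqrt{a/b}\le g_E(0)=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\le2\sqrt{a/(b-a)},$$
and some residual $p$ has $\|p\|_E\le2e^{-tg_E(0)}$.

**(P3)** Let $Y=[e_1,e_2]\cup[e_3,e_4]$ with $e_1<e_2<e_3<e_4$, and put
$$\varpi(y)=\prod_i|y-e_i|^{-1/2},\qquad \gamma_Y=\int_{e_2}^{e_3}y\,\varpi\,dy\Big/\int_{e_2}^{e_3}\varpi\,dy .$$
The equilibrium measure of $Y$ has density $|y-\gamma_Y|\varpi(y)/\pi$. If $e_1\ge0$, then $g_Y(0)=\int_0^{e_1}(\gamma_Y-y)\varpi\,dy$.

**(P4)** Suppose also that $e_1>0$, and let $E=\{1/y:y\in Y\}$. Then $g_E(0)=g_Y(0)$, and some residual $p$ has
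$$\|p\|_E\le2\exp\Big(\max_{[e_2,e_3]}g_Y-t\,g_Y(0)\Big).$$
This is the bound of Christiansen, Simon and Zinchenko [5, (1.8)]. Indeed, the Green's function of the complement of $E$ with pole at $0$ is $g_Y(1/x)$, and its only critical value is its maximum over the gap.

**(P5)** Call $\Sigma$ *$\zeta$-dense* in an interval $J$ if every point of $J$ is within $\zeta$ of $\Sigma$. If this holds with $8t^2\zeta\le|J|$, then $\|p\|_J\le2\max_\Sigma|p|$. This follows from Markov's bound on $p'$ over the $\zeta$-neighborhood of $J$.

## 3 Preconditioning with Few Features

### 3.1 Algorithm

We analyze Algorithm 1 of [1] unchanged. It forms $Z$, factors $Z^TZ+\lambda I$, and runs PCG, applying $P_\lambda^{-1}$ by the Woodbury formula. Factoring costs $O(ns^2)$ and each iteration costs $O(n^2)$. No spectral information is needed.

### 3.2 Analysis

For $r>2$, let $\gamma(r)=\gamma_{Y_0}$, where $Y_0=[0,1]\cup[(r-1)^2,(r+1)^2]$. Define
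$$F(r)=\begin{cases}1+r,&0\le r\le2,\\ (r^2-1)/\gamma(r),&r>2.\end{cases}$$
This function is continuous, since $\gamma(r)\to1$ as $r\downarrow2$.

**Theorem 1.** *Let $Z$ consist of Gaussian features, and let $h=1+\eta$. With probability at least $1-\delta$, for all $\epsilon$,*
$$T_\lambda(\epsilon)\le\Big\lceil\frac h2F(\rho/h)\sqrt\kappa\,\ln\frac{2\bar\rho}\epsilon\Big\rceil\le\Big\lceil2h\sqrt\kappa\,\ln\frac{2\bar\rho}\epsilon\Big\rceil.\tag{2}$$

The next statement relates $\kappa$ to the tuned preconditioners and to the spectrum of $K$.

**Proposition 2.** *(a) For every $Z$ and every $\nu\in[\lambda,\infty]$, the ratio of the extreme eigenvalues of $P_\nu^{-1}A$ is at least $\kappa/(1+\lambda_{\min}(K)/\lambda)$.*

*(b) Let $\mu\ge\lambda$ satisfy $\sqrt{s_\mu/s}+\eta<1$. For Gaussian features, with probability at least $1-\delta$,*
$$\sqrt\kappa\le\frac{\sqrt{\mu/\lambda}}{1-\sqrt{s_\mu/s}-\eta}.$$

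*Remark.* Suppose $\lambda_{\min}(K)\ll\lambda$. By (a), the rate in (2) is within a factor of about four of the classical bound for the best $\nu\ge\lambda$. Yet the condition number at $\nu=\lambda$ is at least $\kappa(\rho-h)^2$ when $\rho>h$, by Lemma 5 below.

*Remark.* Suppose $K$ has eigenvalues $i^{-q}$ for a fixed $q>1$, and $1\ll s\le\lambda^{-1/q}\le n$. Then $\kappa=\Theta(\rho^{2q})$, and (2) gives $O(\rho^q\ln(2\bar\rho/\epsilon))$ iterations. The condition number gives only $O(\rho^{q+1}\ln(2/\epsilon))$.

The proofs rest on four lemmas. The first two are deterministic.

**Lemma 3.** *For $r>2$ we have $\gamma(r)\ge r^2/4$. Hence $F(r)<4$ for all $r$.*

*Proof.* Substitute $y=(r/2+t)^2$ with $|t|<r/2-1$. Then $dy/\sqrt y=2\,dt$, and
$$(y-1)\big((r-1)^2-y\big)\big((r+1)^2-y\big)=\big((\tfrac r2-1)^2-t^2\big)\big((\tfrac r2+1)^2-t^2\big)\,u(t)^2,$$
where $u(t)=\sqrt{(3r/2+t)^2-1}$. So $\varpi\,dy$ is an even weight times $dt/u(t)$.

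We have $y-r^2/4=t^2+rt$. Put $u_\pm=u(\pm t)$, so that $u_+^2-u_-^2=6rt$. Pairing $t$ with $-t$ gives
$$\frac{t^2+rt}{u_+}+\frac{t^2-rt}{u_-}=\frac{t^2\big((u_++u_-)^2-6r^2\big)}{u_+u_-(u_++u_-)}.$$
Since $3r/2\pm t\ge3$, we have $u_\pm\ge\sqrt{8/9}\,(3r/2\pm t)$, and so $(u_++u_-)^2\ge8r^2$. Thus $(y-r^2/4)\varpi$ has nonnegative integral over the gap. ∎

Numerical quadrature gives $F(5)\approx3.62$, which appears to be close to the maximum. We do not use this value.

**Lemma 4.** *Let $Z$ be arbitrary, and let $\rho\ge0$ and $h>1$ be any numbers with $|w_i-\rho|\le h$ for all $i\le s$. Then (2) holds.*

*Proof.* Put $r=\rho/h$ and $\kappa'=h^2\kappa>1$. By (1), the numbers $w_i^2/h^2$ lie in
$$Y=[1/\kappa',(r+1)^2]\ \text{ if } r\le2,\qquad Y=[1/\kappa',1]\cup[(r-1)^2,(r+1)^2]\ \text{ if } r>2 .$$
So the spectrum of $h^2P_\lambda^{-1}A$ lies in $E=\{1/y:y\in Y\}$. It suffices to find, for each $t$, a residual polynomial of degree at most $t$ with
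$$\|p\|_E\le2\bar\rho\exp\Big(-\frac{2t}{F(r)\sqrt{\kappa'}}\Big).$$
For $r\le2$ this is (P2).

Let $r>2$. On the gap of $Y$, monotonicity of Green's functions gives $g_Y\le g_{[(r-1)^2,(r+1)^2]}(0)=\ln r$. By (P4), it remains to prove
$$g_Y(0)\ge\frac2{F(r)\sqrt{\kappa'}}.\tag{3}$$

Let $\mu_0$ be the equilibrium measure of $Y_0$, and write $\alpha=r-1$ and $\gamma=\gamma(r)$. Lemma 3 gives $\gamma\ge\alpha$. For $0<y<1$, the arithmetic-geometric mean inequality therefore gives
$$\sqrt{(1-y)(1-y/\alpha^2)}\le1-\tfrac y2(1+\alpha^{-2})\le1-y/\alpha\le1-y/\gamma .$$
By (P3), the density of $\mu_0$ on $(0,1)$ is at least $1/(\pi F(r)\sqrt y)$.

Let $\Omega=\mathbb C\setminus[1/\kappa',\infty)$. On $\Omega$, the function $g_Y-g_{Y_0}$ is nonnegative and superharmonic, and its Riesz measure is $\mu_0$ restricted to $[0,1/\kappa')$. By the Riesz decomposition, it dominates the Green potential of that measure.

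The map $y\mapsto\sqrt{1-\kappa'y}$ takes $\Omega$ onto the right half-plane, which gives the Green's function of $\Omega$. Since $g_{Y_0}(0)=0$,
$$g_Y(0)\ge\int_0^{1/\kappa'}\ln\frac{1+\sqrt{1-\kappa'y}}{1-\sqrt{1-\kappa'y}}\;\frac{dy}{\pi F(r)\sqrt y}=\frac4{\pi F(r)\sqrt{\kappa'}}\int_0^1\operatorname{arsech}v\,dv .$$
The last integral equals $\pi/2$, which proves (3). ∎

**Lemma 5.** *Let $Z=WG$, where $WW^T+\lambda I\preceq L^2A$ and $L\ge1$. Put $\rho_W^2=\operatorname{Tr}(W^TA^{-1}W)/s$. With probability at least $1-\delta$,*
$$|w_i-\rho_W|\le L(1+\eta)\qquad\text{for all } i\le s .$$

*Proof.* Let $Q=A^{-1/2}W$ and $N=\sqrt\lambda A^{-1/2}$. For unit $v$ we have $\|Q^Tv\|^2+\|Nv\|^2\le L^2$. The $w_i$ are the singular values of $[QG,\ N]$, so
$$w_1=\max_{\|v\|=1,\ \|a\|\le1}\Big(v^TQGa+\sqrt{1-\|a\|^2}\,\|Nv\|\Big).$$
By Cauchy–Schwarz, the corresponding process $X'$ in (G2) is at most $\|Qg\|+L\max(1,\|g'\|)$. By (G1) and (G2), $w_1\le\rho_W+L(1+\eta)$ except with probability $\delta/2$.

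Next, $w_s\ge\sigma_s=\min_{\|a\|=1}\max_{\|v\|=1}v^TQGa$. Here $\min\max X'\ge\|Qg\|-L\|g'\|$. Hence $w_s\ge\rho_W-L(1+\eta)$ except with probability $\delta/2$. ∎

**Lemma 6.** *Let $C\in\mathbb R^{m\times m}$ be positive definite, and put $b=\sqrt{\operatorname{Tr}(C^{-1})/s}+\frac\eta2\|C^{-1/2}\|$. With probability at least $1-\delta$, every $v$ satisfies*
$$(1-\eta/2)\|v\|\le\|G^Tv\|+b\|v\|_C .$$

*Proof.* Apply (G2) to $\min_{\|v\|=1}\max_{\|a\|=1}(v^TGa+b\|v\|_C)$. Since $|v^Tg|\le\|C^{-1/2}g\|\,\|v\|_C$, we have $\min\max X'\ge\|g'\|$ whenever $\|C^{-1/2}g\|\le b$. Now use (G1). ∎

*Proof of Theorem 1.* Apply Lemma 5 with $L=1$ and $\rho_W=\rho$, and then Lemma 4. ∎

*Proof of Proposition 2.* (a) The rescaled preconditioner $P=(\lambda/\nu)ZZ^T+\lambda I$ satisfies $\lambda I\preceq P\preceq P_\lambda$. So the largest eigenvalue of $P^{-1}A$ is at least $\kappa$, and the smallest is at most $\lambda_{\min}(A)/\lambda$.

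(b) Take $W$ of full column rank and $C=I+\mu(W^TW)^{-1}$. Then $\operatorname{Tr}(C^{-1})=s_\mu$, and $v=W^Tx$ satisfies $\|v\|\le\|v\|_C\le\|x\|_{K+\mu I}$. With $\beta=\sqrt{s_\mu/s}+\eta$, Lemma 6 gives
$$\|Z^Tx\|\ge\|W^Tx\|-\beta\|x\|_{K+\mu I}.$$
The map $t\mapsto\sqrt{t^2+\mu\|x\|^2}$ is increasing and 1-Lipschitz on $t\ge0$, so $\|x\|_{P_\mu}\ge(1-\beta)\|x\|_{K+\mu I}$. Therefore $(1-\beta)^2A\preceq P_\mu\preceq(\mu/\lambda)P_\lambda$. ∎

### 3.3 Other Feature Maps

Lemma 4 needs only a narrow cluster. Sparse sketches provide one, while Fourier features need not. Both results are proved in the Appendix.

**Theorem 7.** *Let $K=WW^T$ and $Z=WS^T$, where the columns of $S\in\mathbb R^{s\times m}$ are independent, mean-zero unit vectors with covariance $I/s$. With probability at least $1-\delta$, for all $\epsilon$,*
$$T_\lambda(\epsilon)=O\Big(\frac{\ln(2s)}\delta\,\sqrt\kappa\,\ln\frac{2\bar\rho}\epsilon\Big).$$

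This covers CountSketch with fully independent hashing and signs.

**Theorem 8.** *Fix $0<\Delta\le\frac12$ and $\epsilon<\frac14$. Take the kernel $e^{-(x-x')^2/2}$, the points $x_j=j\Delta$ for $1\le j\le n$, and $\lambda=1$. Put $\kappa_0=1+\sum_{j\in\mathbb Z}e^{-j^2\Delta^2/2}=\Theta(1/\Delta)$. Let*
$$Z_{jl}=\sqrt{2/s}\,\cos(\omega_lx_j+b_l),$$
*with independent $\omega_l\sim N(0,1)$ and $b_l$ uniform on $[0,2\pi]$. For every sufficiently large fixed $s$, with probability at least $0.99$, all large $n$ satisfy*
$$T_\lambda(\epsilon)\ge\frac{\kappa_0-2}{24}\,\ln\frac1{4\epsilon}\,\ln n,\qquad T_\infty(\epsilon)\le\Big\lceil\tfrac12\sqrt{\kappa_0}\,\ln\frac2\epsilon\Big\rceil .$$

On the same data $\kappa\le\kappa_0$, so Gaussian features need only $O(\sqrt{\kappa_0}\ln(n/\epsilon))$ iterations.

## 4 Multiple Level Sketching

For a nonlinear kernel, exact Gaussian features are expensive to sample. Algorithm 2 of [1] first builds a matrix $W$ from TensorSketch and a randomized Hadamard transform, with $WW^T+\lambda I\preceq\frac32A$ with high probability. It then uses $Z=WG$. Conditioning on $W$ and combining Lemmas 4 and 5 gives the following.

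**Theorem 9.** *Let $W$ be independent of $G$, with $WW^T+\lambda I\preceq L^2A$ and $L\ge1$. For $Z=WG$, with probability at least $1-\delta$, for all $\epsilon$,*
$$T_\lambda(\epsilon)\le\Big\lceil2L(1+\eta)\sqrt\kappa\,\ln\frac{2\max(1,\rho_W)}\epsilon\Big\rceil .$$

For that algorithm $L=\sqrt{3/2}$, and the last level may be far smaller than $s_\lambda$. Proposition 2(a) applies here too, so the comparison with the classical bound for the best ridge carries over.

## 5 Setting the Ridge

So far we have compared $T_\lambda$ with the classical *bound* on $T_\nu$. A comparison with $T_\nu$ itself needs a hypothesis, because $T_\infty\le2$ whenever $K$ has only two distinct eigenvalues.

**Definition.** Fix $\lambda$, and let $n\to\infty$ with $n/s\to\chi\in(1,\infty)$. Positive definite matrices $K=K_n$ form a *gapless sequence* if there is $\Lambda\in(0,\infty]$ such that:

- $\|K_n\|\le\Lambda$;
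- their empirical eigenvalue distributions converge weakly to a probability measure with no atom at $0$, whose support is the closure of $(0,\Lambda)$.

For example, the eigenvalues $((n+1)/i)^q-1$ give a gapless sequence for any $q>0$. Along a gapless sequence, $\rho$ converges to a limit $\rho_\infty$. In this section the features are Gaussian, and "w.h.p." means with probability tending to one.

**Theorem 10.** *For a gapless sequence and fixed $\epsilon<\frac12$, w.h.p.*
$$T_\nu(\epsilon)\ge\tfrac12\sqrt{\kappa-1}\,\ln\frac1{2\epsilon}\qquad\text{for all }\nu\in[\lambda,\infty].\tag{4}$$
*Consequently, for every $C>F(\rho_\infty)$ and every sufficiently small fixed $\epsilon$, w.h.p.*
$$T_\lambda(\epsilon)\le C\sqrt{\frac\kappa{\kappa-1}}\;\min_{\nu\in[\lambda,\infty]}T_\nu(\epsilon).$$
*The value $C=4$ is always allowed.*

The minimizing ridge may depend on both $K$ and $Z$. The function $F$ cannot be improved.

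**Theorem 11.** *Let $r>1$ and $\xi>0$. For every sufficiently small $\epsilon$, there is a gapless sequence with $|\rho_\infty-r|\le\xi$ such that w.h.p. $\kappa\ge1/\xi$ and*
$$T_\lambda(\epsilon)\ge(F(r)-\xi)\min_{\nu\in[\lambda,\infty]}T_\nu(\epsilon).$$

For the proofs, rescale so that $\lambda=1$, and take $\delta=1/s$, so that $\eta\to0$. Take $Z=K^{1/2}G$ with $K$ diagonal, which rotation invariance permits. For $a=1/\nu\in[0,1]$, put
$$H(a)=A^{-1/2}(aZZ^T+I)A^{-1/2}.$$
Up to scaling, the preconditioned eigenvalues are the reciprocals of the eigenvalues of $H(a)$. The next lemma says that no ridge opens a gap below $\kappa$.

**Lemma 12.** *Fix $a\in(0,1]$, $x>1$ and $\zeta>0$. Along a gapless sequence, w.h.p. either $\kappa<x$, or $H(a)$ has an eigenvalue within $\zeta$ of $1/x$.*

*Proof.* Put $t=ax$, $B=(x-1)K^{-1}$, $M=B+tGG^T$ and $Q=A^{-1/2}K^{1/2}$. Then $Q$ is invertible, $\|Q\|\le1$, and
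$$xH(a)-I=Q(M-I)Q.\tag{5}$$
The eigenvalue distribution of $B$ converges to a law $\beta$ with support $[\beta_0,\infty)$, where $\beta_0=(x-1)/\Lambda$. Also $B\succeq\beta_0I$.

By the Marchenko–Pastur theorem in the form of [17, Theorem 1.1], the eigenvalue distribution of $M$ converges to a deterministic law $\tau$. The Stieltjes transforms $m(z)=\int(u-z)^{-1}d\tau(u)$ and $m_\beta$ satisfy
$$m(z)=m_\beta(\omega(z)),\qquad\omega(z)=z-\frac t{1+t\chi m(z)}\qquad(\operatorname{Im}z>0).$$

*Case 1: $1\in\operatorname{supp}\tau$.* W.h.p. $M$ has an eigenvector $v$ with eigenvalue within $\zeta$ of $1$. Applying (5) to $Q^{-1}v$ shows that $xH(a)-I$ has an eigenvalue of modulus at most $\zeta$.

*Case 2: $1\notin\operatorname{supp}\tau$.* Near $1$, the function $m$ is analytic, and it is real with $m'>0$ on the real axis. Choose a real $z_0>1$ in this neighborhood with $1+t\chi m(z_0)\ne0$, and put $\omega_0=\omega(z_0)$.

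Since $\omega'(z_0)>0$, the function $m\circ\omega^{-1}$ continues $m_\beta$ analytically across a real interval around $\omega_0$, with real values there. By Stieltjes inversion, $\omega_0\notin\operatorname{supp}\beta$. That support is a half-line, so $\omega_0<\beta_0$.

Hence $C=B-\omega_0I\succeq(\beta_0-\omega_0)I$, and $\operatorname{Tr}(C^{-1})/s\to\chi m_\beta(\omega_0)=\chi m(z_0)$. Lemma 6 and Cauchy–Schwarz give, w.h.p. and for all $v$,
$$(1-o(1))\|v\|^2\le\big(t^{-1}+\chi m(z_0)\big)\big(t\|G^Tv\|^2+\|v\|_C^2\big).$$
Therefore
$$\lambda_{\min}(M)\ge\omega_0+\frac t{1+t\chi m(z_0)}-o(1)=z_0-o(1)>1 .$$
By (5), $xH(1)\succeq xH(a)\succ I$, which means $\kappa<x$. ∎

*Proof of Theorem 10.* Proposition 2(b), with a large fixed $\mu$, shows that w.h.p. $\kappa$ is at most a constant. Some vector in the span of the top $s+1$ eigenvectors of $K$ is orthogonal to the columns of $Z$. Hence $\kappa\ge1+\lambda_{s+1}(K)$, which stays bounded away from $1$ because $\chi>1$ and the limiting spectrum has no atom at $0$.

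We also have $\|H(a)-H(a')\|\le w_1^2|a-a'|$, and $w_1$ is w.h.p. bounded by Lemma 5. Apply Lemma 12 on a sufficiently fine finite grid of pairs $(a,1/x)$. For each fixed $\zeta>0$ this gives, w.h.p.,
$$\text{the spectrum of }H(a)^{-1}\text{ is }\zeta\text{-dense in }[1,\kappa]\text{ for every }a\in[0,1].\tag{6}$$

A residual polynomial $p$ violating (4) has degree $t$ bounded by a constant. For small enough $\zeta$, (P5) gives $\|p\|_{[1,\kappa]}\le2\epsilon$. Then (P1) and (P2) give $1\le2\epsilon\,e^{2t/\sqrt{\kappa-1}}$, a contradiction.

Finally, let $C>F(\rho_\infty)$. By Theorem 1 and the continuity of $F$, for small enough $\epsilon$, w.h.p. $T_\lambda(\epsilon)\le\frac C2\sqrt\kappa\ln\frac1{2\epsilon}$. Combine this with (4). ∎

*Proof of Theorem 11.* We choose a large $\Lambda$, then a small $\epsilon$, then a small $\theta>0$. Let $d=\lfloor r^2s\rfloor$ and $q=\lceil\theta s\rceil$. Let the diagonal of $K$ consist of $d$ copies of $\Lambda$, followed by $j\Lambda/q$ for $1\le j\le q$.

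This sequence is gapless, and $\rho_\infty^2=r^2\Lambda/(1+\Lambda)+O(\theta)$. For large $s$ we have $d>s$, so $\kappa=1+\Lambda$. By (P2),
$$T_\infty(\epsilon)\le\big\lceil\tfrac12\sqrt\kappa\ln(2/\epsilon)\big\rceil.\tag{7}$$
Put
$$J=\Big[\frac{\Lambda(r-1)^2+1}{1+\Lambda},\ \frac{\Lambda(r+1)^2+1}{1+\Lambda}\Big],\qquad Y=[1/\kappa,1]\cup J .$$
As $\Lambda\to\infty$,
$$\sqrt\kappa\,g_Y(0)\to2/F(r).\tag{8}$$
For $r\le2$, the set $Y$ is one interval and (8) follows from (P2). For $r>2$ it follows from (P3), because $\gamma_Y\to\gamma(r)$ and $\int_0^{1/\kappa}(1/\kappa-y)^{-1/2}dy=2/\sqrt\kappa$.

The leading $d\times d$ block of $H(1)$ is $(\Lambda G_1G_1^T+I)/(1+\Lambda)$, where $G_1$ consists of the first $d$ rows of $G$. By the Marchenko–Pastur law, its top $s$ eigenvalues have a limiting density that is positive inside $J$ and independent of $\theta$. By Cauchy interlacing, any interval containing more than $q$ of them contains an eigenvalue of $H(1)$. So for any $\zeta>0$ and small enough $\theta$, the spectrum of $H(1)$ is w.h.p. $\zeta$-dense in $J$.

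Together with (6), this makes the preconditioned spectrum as dense as we wish in $E=\{1/y:y\in Y\}$. As before, (P5) and (P1) give, w.h.p.,
$$T_\lambda(\epsilon)\ge\frac{\ln(1/(2\epsilon))}{g_Y(0)} .$$
Comparing with (7) and using (8) proves the claim. ∎

## 6 Conclusions

Below the statistical dimension, the condition number of a Gaussian features preconditioner misjudges the convergence rate by an unbounded factor. The overshoot that inflates it is confined to a narrow cluster, which PCG removes at a constant-factor cost in the rate. For gapless spectra, large $\kappa$ and high accuracy, the most that enlarging the ridge can save is exactly $F(\sqrt{s_\lambda/s})<4$.

These statements concern exact arithmetic and worst-case right-hand sides. Theorem 8 shows that the constant gains observed in [1] with Fourier features do not reflect a general law for that feature map. By (1) and Lemma 4, the iteration bound does hold up to a constant whenever the singular values of $A^{-1/2}Z$ lie in an interval of bounded length. We leave open which datasets give Fourier features this property.

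## Appendix A: Proof of Theorem 7

Let $\ell=\ln(2s)$. We use the matrix Bernstein inequality [20, Theorem 6.1.1]. If $X_i$ are independent mean-zero $s\times s$ matrices with $\|X_i\|\le R$, and both $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $v$, then
$$\mathbb E\Big\|\sum X_i\Big\|\le\sqrt{2v\ell}+R\ell/3 .$$

Let $D=W^TA^{-1}W$, so that $0\preceq D\preceq I$ and $\operatorname{Tr}D=s\rho^2$. Let $u_i$ be the columns of $S$. The $\sigma_i^2$ are the eigenvalues of $SDS^T$, and
$$SDS^T-\rho^2I=\sum_iD_{ii}(u_iu_i^T-I/s)+\sum_{i\ne j}D_{ij}u_iu_j^T .$$
Let $\mathcal E$ be the expected norm of this matrix. Bernstein's inequality with $R=1$ and $v=\rho^2$ bounds the contribution of the first sum by $\rho\sqrt{2\ell}+\ell/3$.

For a uniformly random subset $\mathcal I$ of the indices, the second sum equals $4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}u_iv_i^T$. Here $v_i^T$ is row $i$ of $V=D\Pi S^T$, and $\Pi$ is the coordinate projection onto the complement of $\mathcal I$.

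Condition on $\mathcal I$ and on the columns outside it. Since $\|V\|_F^2\le s\|V\|^2$, Bernstein's inequality applies with $R=\|V\|$ and $v=\|V\|^2$, and gives the bound $O(\ell\|V\|)$. By Jensen's inequality,
$$\mathbb E\|V\|\le\mathbb E\|DS^T\|\le\sqrt{\rho^2+\mathcal E}.$$
Thus $\mathcal E=O(\ell(1+\rho+\sqrt{\mathcal E}))$, and so $\mathcal E=O(\ell\rho+\ell^2)$.

By Markov's inequality, with probability at least $1-\delta$, every $i\le s$ satisfies
$$|\sigma_i-\rho|\le\min\big(\mathcal E/(\delta\rho),\sqrt{\mathcal E/\delta}\big)=O(\ell/\delta).$$
By (1), Lemma 4 applies with $h=O(\ell/\delta)$. ∎

## Appendix B: Proof of Theorem 8

Implicit constants here do not depend on $n$. Let $a_j=e^{-j^2\Delta^2/2}$ and $\phi(\theta)=1+\sum_{j\in\mathbb Z}a_j\cos j\theta$. Poisson summation gives $\phi\ge1$. Also $\phi\le\phi(0)=\kappa_0$, and $\phi(\pi)\le2$ by the alternating series bound. So $\phi$ takes every value in $J=[2,\kappa_0]$. Since $I\preceq A\preceq\kappa_0I$, the bound on $T_\infty$ follows from (P2).

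Let $v$ have entries $\cos(j\theta+b)$ on a block of consecutive indices, and zeros elsewhere. Shifting the block by $j$ changes at most $2|j|$ positions, so
$$\|Av-\phi(\theta)v\|\le\sum_ja_j\sqrt{2|j|}=O(1).\tag{9}$$

*The large eigenvalues.* Fix $\theta$ and take $s+1$ disjoint blocks of length $\lfloor n/(s+1)\rfloor$. On each block, choose $b$ so that $\|v\|^2$ is at least half the length. Some unit combination $u$ of these vectors has $Z^Tu=0$, so $P_\lambda u=u$. Since $P_\lambda\succeq I$, (9) gives
$$\|P_\lambda^{-1/2}AP_\lambda^{-1/2}u-\phi(\theta)u\|=O(n^{-1/2}),$$
uniformly in $\theta$. Hence the preconditioned spectrum is $O(n^{-1/2})$-dense in $J$.

*The small eigenvalues.* Let $\phi_l=\phi(\Delta\omega_l)$ and $\Phi=\operatorname{diag}(\phi_l)$. Summing geometric series shows that almost surely $Z^TZ=(n/s)I+O(1)$. By (9), $AZ=Z\Phi+O(1)$. Therefore
$$Z^TA^{-1}Z=(n/s)\Phi^{-1}+O(\sqrt n).$$
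By (1), the preconditioned spectrum contains numbers $(s/n)\phi_l'$ with $\phi_l'\to\phi_l$.

*The degree bound.* On the closed unit disc, $g_J$ is largest at $-1$. By (P2), translated by one, it is at most $g_0=\sqrt{12/(\kappa_0-2)}$ there. Put $k=\lfloor g_0^{-1}\ln(1/(4\epsilon))\rfloor$. By (P1), every residual polynomial $q$ of degree at most $k$ has $\|q\|_J\ge4\epsilon$.

The $\phi_l$ are independent, and the support of their common law contains $J$. For large $s$, with probability at least $0.99$, they are $|J|/(16(k+1)^2)$-dense in $J$. Then for all large $n$, (P5) gives
$$\max_l|q(\phi_l')|\ge2\epsilon\quad\text{for every such }q.\tag{10}$$

Suppose that a residual polynomial $p$ of degree $t\le(k+1)\ln n/(2g_0)$ has $|p|\le\epsilon$ on the preconditioned spectrum. For large $n$, (P5) gives $\|p\|_J\le2\epsilon\le1$. By (P1) and Cauchy's estimates, each coefficient of $p$ has modulus at most $e^{tg_0}\le n^{(k+1)/2}$.

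Let $q(x)$ be the Taylor polynomial of degree $k$ of $p(sx/n)$ at zero. For $|x|\le2\kappa_0$ and large $n$,
$$|p(sx/n)-q(x)|\le2n^{(k+1)/2}(2\kappa_0s/n)^{k+1}=o(1).$$
So $|q(\phi_l')|\le\epsilon+o(1)$ for all $l$, contradicting (10). Hence
$$T_\lambda(\epsilon)\ge\frac{(k+1)\ln n}{2g_0}\ge\frac{\kappa_0-2}{24}\,\ln\frac1{4\epsilon}\,\ln n .\qquad∎$$
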